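# Generic Identification of Reporting Delay, Reporting Noise and a Latent Elliptic SDE from One Count Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrepancy between simulated and observed counts may come from the latent dynamics, from reporting delays or from reporting noise. We give conditions under which the law of a single count series separates these sources. The latent state is a stationary elliptic diffusion on an unknown compact manifold, and it need not be reversible. Events occur at an unknown smooth rate, are delayed by bounded random times, and are counted over fixed intervals with mixed Poisson noise. Among models whose rate has a single nondegenerate interior maximum, the count law determines the delay distribution up to a shift and the mixing distribution up to scale. The mixing distribution may be arbitrary if delays range over at least one interval; otherwise we assume negative-binomial or Poisson reports. We then add explicit conditions on the rate, generic for every generator, and require power-law behaviour or atoms at the ends of the delay distribution. Within this class, the count law also determines the latent dimension, state space, generator and rate, up to a change of coordinates and one scale factor. Aggregated counts are thus free of aliasing, although exact snapshots of the whole state need not be. We obtain no convergence rates and do not cover degenerate noise.

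## 1 Introduction

A residual diagnostic can show that a fitted stochastic differential equation (SDE) fails to reproduce a series of weekly reports. It is harder to say which part of the model has failed. Zheng (2026) builds reporting and smoothing into the reference simulations for such a diagnostic. That study finds departures in epidemic data and concludes that further information is needed to assign them to reporting, reconstruction or the latent dynamics. We ask whether the difficulty remains when the whole law of the reports is known.

There are several reasons to expect that it does. A delay creates dependence between reports, and so does a slow latent coordinate. Reporting noise increases their variance, and so does a fast latent coordinate. The reports are scalar, while the latent dimension is unknown. Finally, different generators can give the same transition law over one interval, which is the aliasing problem.

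We show that, for a nonparametric class of elliptic models, none of these effects prevents identification (Section 2). Theorem 1 recovers the delay and noise distributions when the event rate has a nondegenerate peak. It requires either delays that range over a reporting interval or negative-binomial reports. Theorem 2 recovers the latent SDE under generic conditions on the rate and an endpoint condition on the delay. Both theorems compare models that satisfy the stated conditions. Neither restricts the drift beyond smoothness, or asks for a short reporting interval.

The proofs use exponential tilts of the interval totals. A large tilt holds the latent state near the peak at a cost proportional to the square root of the tilt. The delay acts linearly on the tilt, so this nonlinear cost reveals its distribution (Section 3). Large tilts also make the leading eigenvalues real, and real eigenvalues cannot be aliased. We extend this conclusion to the whole spectrum by comparing Taylor series at the peak and using unique continuation (Section 4). Section 5 gives the consequence for Monte Carlo model criticism.

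Aliasing in linear systems was studied by Phillips (1973) and Hansen and Sargent (1983). The fixed-interval identification results of Hansen and Scheinkman (1995), Gobet et al. (2004) and Nickl (2024) use reversibility and an observed state. For integrated scalar diffusions, Ditlevsen and Sørensen (2004) use parametric models, and Comte et al. (2009) use a shrinking interval. Takens (1981) and Botvinick-Greenhouse et al. (2025) recover deterministic dynamics from a generic scalar observable, and Garcia et al. (2026) propose a stochastic embedding method for scalar time series. Wang et al. (2026) identify latent SDEs observed through a change of coordinates under two noise regimes. Here there is one aggregated series, and the delay, noise law and state space are all unknown.

Our treatment of the noise adapts the deconvolution argument of Gassiat et al. (2022), for which we verify a dependence condition. Lii and Rosenblatt (1982) showed that non-Gaussianity can identify an unknown filter driven by independent inputs. We also use the harmonic approximation of Simon (1983), the logarithmic convexity method of Agmon and Nirenberg (1967), and spaces generated by pasts and futures as in Heller (1965). The Supplementary Material contains the proofs.

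## 2 Report laws and identification

### 2.1 The latent process and its reports

Measure time in reporting intervals. Let $\mathcal M$ be a compact connected smooth manifold of dimension $d\ge1$, possibly with boundary. Let
$$L=\sum_{i,j}g^{ij}\partial_i\partial_j+\sum_i b^i\partial_i$$
have smooth real coefficients, with $(g^{ij})$ positive definite. Gradients and distances refer to the metric with inverse $(g^{ij})$. Let $(X_t)_{t\in\mathbb R}$ be the stationary diffusion generated by $L$, normally reflected at any boundary, and let $\mu$ be its invariant law.

Events occur at rate $f(X_t)$, where $f$ is smooth and positive. Each event is reported after an independent delay $D$ with distribution function $G$. A constant shift of $D$ is invisible under stationarity. We therefore take the smallest point of its support to be $0$, and call the largest point $\tau<\infty$. The total attributable to interval $k$ is
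$$I_k=\int w(t-k)f(X_t)\,dt,\qquad w(t)=\mathbb P(0\le t+D<1).\tag{1}$$

Let the reporting factors $\xi_k\ge0$ be iid, independent of $X$ and not almost surely zero. Conditional on $X$ and these factors, the reports are independent, with
$$B_k\sim\mathrm{Poisson}(\xi_kI_k).\tag{2}$$
Gamma factors give the negative-binomial reports used by Zheng (2026). A *model* consists of $\mathcal M$, $L$, $f$, $G$ and the law of $\xi$. Primes denote a second model.

### 2.2 Identifying the reporting mechanism

We use one condition on each model and one on the pair.

**(P)** The maximum of $f$ is attained at a single point $o$. This point is interior, and the Hessian there is nonsingular.

**(N)** Either $\tau\ge1$ and $\tau'\ge1$, or each of $\xi,\xi'$ is gamma distributed or constant.

**Theorem 1 (Delay and noise).** *Suppose two models satisfy (P) and (N) and give the same law to $(B_k)$. Then $G=G'$, and there is $c>0$ such that*
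$$\xi\overset d=c\,\xi',\qquad (I'_k)\overset d=(cI_k).$$

The factor $c$ cannot be removed, because (2) depends only on the product $\xi_kI_k$. It is the familiar ambiguity between incidence and reporting probability; see Bracher and Held (2021).

### 2.3 Identifying the latent dynamics

Under (P), choose normal coordinates at $o$ in which
$$V:=f(o)-f=Q(x)+V_3(x)+O(|x|^4),\qquad Q(x)=\sum_{j=1}^d\omega_j^2x_j^2,\tag{3}$$
where $\omega_j>0$ and $V_3$ is a cubic form. The remaining conditions are as follows.

**(R1)** The $\omega_j$ are linearly independent over the rationals, and every $x_j^3$ has a nonzero coefficient in $V_3$.

**(R2)** On some interval $(0,t_0)$, the distribution function of each of $D$ and $\tau-D$ has the form $t^\gamma e^{\eta(t)}$, with $\gamma\ge0$ and $\eta$ of bounded variation.

**(R3)** The functions $u_1=f$ and $u_{k+1}=\nabla f\cdot\nabla u_k$, $k\ge1$, separate the points of $\mathcal M$.

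Condition (R2) leaves the interior of the delay distribution unrestricted. It includes no delay, finitely supported delays, and truncated gamma or Weibull delays.

**Theorem 2 (Latent dynamics).** *In the setting of Theorem 1, suppose both models also satisfy (R1) and (R2).*

*(a) The continuous-time processes $f'(X')$ and $cf(X)$ have the same law.*

*(b) If both models satisfy (R3), then $d=d'$ and there is a homeomorphism $\Phi:\mathcal M\to\mathcal M'$ such that*
$$\Phi(X)\overset d=X',\qquad f'\circ\Phi=cf.$$
*It is a diffeomorphism between the interiors and carries $L$ to $L'$.*

Conversely, models related as in Theorems 1 and 2(b) have the same report law. The conditions on the rate are generic in the following sense.

**Proposition 1 (Generic rates).** *Fix any $\mathcal M$ and $L$ as above. Among smooth positive functions whose maximum is not attained on the boundary, those satisfying (P), (R1) and (R3) form a residual set in the $C^\infty$ topology.*

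No such statement holds for snapshots. On the circle $\mathbb R/\mathbb Z$, Brownian motions with drifts $b$ and $b+1$ have the same law at integer times. Now give both the same generic rate and negative-binomial reporting. A map $\Phi$ as in Theorem 2 would preserve every $u_k$, and so would be the identity. Their report laws therefore differ.

## 3 From large tilts to the delay distribution

For a bounded function $\sigma$ with compact support, put
$$Z[\sigma]=\mathbb E\exp\int\sigma(t)f(X_t)\,dt.$$
For a finitely supported sequence $(s_k)$, equation (1) gives
$$\mathbb E\exp\sum_ks_kI_k=Z[\sigma],\qquad \sigma(t)=\mathbb E\,s_{\lfloor t+D\rfloor}.\tag{4}$$
Where $\sigma$ equals a constant $s$, the relevant operator is $L_s=L+sf$. Write $\langle u,v\rangle=\int uv\,d\mu$, and let $\|\cdot\|$ be the norm of complex $L^2(\mu)$.

Near the peak, $L_s$ is approximated by a harmonic oscillator. Let $h_\alpha$ be the Hermite eigenfunctions of $\mathcal K_0=-\Delta+Q$. Their *levels* are $E_\alpha=\sum_j(2\alpha_j+1)\omega_j$. The lowest level $E_0$ is always simple, and under (R1) all levels are simple. Throughout, $E$ denotes a number that is not a level.

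**Proposition 2 (Spectrum under a large tilt).** *Assume (P), and suppose the levels below $E$ are simple. The following hold for all large $s$.*

*(a) The eigenvalues of $L_s$ with real part at least $sf(o)-E\sqrt s$ are real and algebraically simple. There is one for each $E_\alpha<E$, and*
$$\lambda_\alpha(s)=sf(o)-\{E_\alpha+o(1)\}\sqrt s.$$
*In the variable $y=s^{1/4}x$, the normalised right and left eigenfunctions $\varphi_\alpha,\psi_\alpha$ converge to $h_\alpha$, in $L^2$ and locally with all derivatives.*

*(b) If $\langle\psi_\alpha,u\rangle=0$ whenever $E_\alpha<E$, then $\int(|\nabla u|^2+sV|u|^2)\,d\mu\ge E\sqrt s\,\|u\|^2$.*

*(c) Under (R1), $\langle\psi_\beta,f\varphi_\alpha\rangle\ne0$ if $E_\alpha,E_\beta<E$ and $\beta-\alpha$ is $\pm2e_j$ or $\pm3e_j$.*

We call these the *leading* eigenvalues and eigenfunctions.

**Corollary 1 (Cost of a large tilt).** *Assume (P). If $\sigma\ge0$ has compact support and bounded variation, then, as $a\to\infty$,*
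$$\log Z[a\sigma]=af(o)\int\sigma\,dt-E_0\sqrt a\int\sqrt\sigma\,dt+o(\sqrt a).\tag{5}$$

Formulas of this kind are known for weighted Gaussian small-ball probabilities (Li, 2001). When the sequence in (4) steps from $1+x$ to $1$, the second integral in (5) contains $\int_0^\tau\{1+xG(t)\}^{1/2}dt$. Varying $x$ determines $G$. By contrast, for a stationary Gaussian rate, the delays $D$ and $\tau-D$ give totals with the same law.

## 4 How aggregation removes aliasing

Long constant stretches in (4) give access to eigenvalues of $T_s=e^{L_s}$. These determine eigenvalues of $L_s$ only modulo $2\pi i$. Proposition 2 removes this ambiguity for the leading eigenvalues. The rest of the spectrum may be complex and may have multiplicities.

To reach it, we follow a fixed tilt by a very large one. The delay turns this step into a ramp. The next result shows that passage through the ramp retains information about the order of vanishing at $o$. Write $j^mv$ for the Taylor polynomial of degree $m$ of $v$ at $o$, also called its $m$-jet.

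Fix $N>\tau$. For $s\ge0$ and $a>0$, solve
$$\partial_tu=[L+\{s+aG(t)\}f]u,\qquad u(0)=v.\tag{6}$$
Call $v$ *$E$-silent* if $\langle\psi_\alpha,u(N)\rangle=0$ for every left eigenfunction $\psi_\alpha$ of $L_{s+a}$ with $E_\alpha<E$.

**Proposition 3 (Passage through a steep ramp).** *Assume (P), (R1) and (R2).*

*(a) Given $m$, every sufficiently large $E$ has the following property for all $s$. If $v_a\to v$ in $C^\infty$ as $a\to\infty$, and $j^mv\ne0$, then $v_a$ is not $E$-silent for large $a$.*

*(b) Given $E$, every sufficiently large $\bar m$ has the following property for all $s$. Let $v$ and $v_\beta$, $|\beta|\le\bar m$, be smooth, with $j^{\bar m}v=0$ and $j^{\bar m}v_\beta=x^\beta$. Then there are coefficients $c_\beta(a)\to0$ such that $v-\sum_\beta c_\beta(a)v_\beta$ is $E$-silent for large $a$.*

Equality of the report laws pairs functions in one model with functions in the other. By Proposition 3, the Taylor series of one member of a pair determines that of the other. The leading eigenfunctions span the jets of any given order, and their eigenvalues are not aliased. The pairing of Taylor series must therefore commute with the generators. Unique continuation carries this relation back to all eigenfunctions.

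## 5 Criticising a fitted report model

Fix a fitted model independently of a held-out series of $K$ reports. Enumerate the finite strings of nonnegative integers. Let $q_j$ be the fitted probability of the $j$th string, and $\widehat q_{j,K}$ its empirical frequency in a series, taken to be zero if the string is too long. Define
$$S_K=\sum_{j\ge1}2^{-j}|\widehat q_{j,K}-q_j|.$$
Simulate $M$ independent reference series from the fitted model. Reject if the held-out score exceeds all $M$ reference scores.

**Corollary 2 (No compensation between components).** *Suppose the generating and fitted models satisfy (P), (N) and (R1)–(R3). If they are related as in Theorems 1 and 2(b), the rejection probability is at most $1/(M+1)$. Otherwise it tends to one as $K\to\infty$.*

In the first case, the scores are exchangeable. In the second, the theorems show that some string has different probabilities under the two models. Both report sequences are ergodic, because $X$ is mixing and the reporting variables are independent. The reference scores therefore tend to zero, while the held-out score has a positive limit.

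## 6 Discussion

Within the class considered here, an error in the latent dynamics cannot be offset by changing the delay or noise distribution. Apart from the scale, time origin and coordinates, the report law determines all three. Difficulty in attributing a departure is then a matter of sample size and of the features examined.

The sample size may need to be very large. The proofs use extreme tilts and analytic continuation, and they give no stability estimate. They also require both models to satisfy the conditions.

The theorems concern exact elliptic diffusions, so they do not cover the SIR implementation of Zheng (2026), where noise enters only one coordinate. Some restriction is necessary. The additional coordinate $dY=\theta\{f(X)-Y\}dt$ reproduces an exponential delay exactly, so delay and dynamics cannot be separated if degenerate noise and unbounded delays are both allowed. This resembles that study's finding that the fitted removal rate reflects the decay time used in reconstruction. We leave degenerate noise with bounded delays open.

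# Supplementary Material

| Topic | Result | Proof |
|---|---|---|
| Large tilts | Proposition 2, Corollary 1 | S2 |
| Noise and delay | Theorem 1 | S3 |
| Steep ramps | Proposition 3 | S4 |
| Continuous-time law | Theorem 2(a) | S5 |
| State space and genericity | Theorem 2(b), Proposition 1 | S6 |

## S1 Operator conventions

We use the following standard facts about elliptic diffusions on compact manifolds. The law $\mu$ has a smooth positive density, and $e^{tL}v\to\langle1,v\rangle$ as $t\to\infty$. We can write $L=S+A$, where $S$ is self-adjoint with form $-\int|\nabla u|^2d\mu$ and $A$ is an antisymmetric vector field. A dagger denotes the transpose for $\langle\cdot,\cdot\rangle$. Thus $L^\dagger=S-A$ generates the reversed process, which has the same metric.

The operator $L_s$ has compact resolvent and generates an analytic semigroup mapping $L^2$ into $C^\infty$. Its numerical range lies in a parabola $|\operatorname{Im}z|^2\le C(C-\operatorname{Re}z)$. Its principal eigenfunctions are positive. Write $P_\lambda$ for its Riesz projections. The Riesz projection of $T_s$ at $z\ne0$ is the finite sum of the $P_\lambda$ with $e^\lambda=z$.

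For $t_0\le t_1$, put
$$U_\sigma(t_0,t_1)v(x)=\mathbb E\Big[e^{\int_{t_0}^{t_1}\sigma(t)f(X_t)dt}\,v(X_{t_1})\,\Big|\,X_{t_0}=x\Big].$$
Then $Z[\sigma]=\langle1,U_\sigma(t_0,t_1)1\rangle$ when $[t_0,t_1]$ contains the support of $\sigma$. A smooth function is *flat* if all its jets at $o$ vanish.

**Lemma S1.** *(a) A flat finite sum of generalised eigenfunctions of $L_s$ is zero.*

*(b) Every $v\in L^2$ lies in the closed span of the vectors $L_s^kP_\lambda v$. The same holds for $L_s\oplus L'_s$.*

*Proof.* (a) The iterates of such a sum under $L_s$ span a finite-dimensional invariant space of flat functions. If nonzero, this space contains an eigenfunction. However, a solution of $(L_s-\lambda)u=0$ on a connected manifold that vanishes to infinite order at an interior point is zero (Aronszajn, 1957; Hörmander, 1985, Section 17.2).

(b) We use the classical completeness argument (Agmon, 1962). If a bounded functional $\Lambda$ annihilates these vectors, then $F(z)=\Lambda\{(z-L_s)^{-1}v\}$ is entire. A resolvent $R$ of $L_s$ maps $L^2$ into $H^2$, and so belongs to the Schatten class of some integer order $p$. Both $\det_p(1+zR)$ and $\det_p(1+zR)(1+zR)^{-1}$ are entire and bounded by $Ce^{C|z|^p}$ (Dunford and Schwartz, 1963, Section XI.9). Hence $F$ has finite order.

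By the numerical range bound, $F$ tends to zero on every ray other than the negative real axis. The Phragmén–Lindelöf principle in narrow sectors gives $F=0$. Finally, $zF(z)\to\Lambda v$ as $z\to+\infty$. ∎

## S2 The spectrum under large tilts

**Proof of Proposition 2.** Put $\varepsilon=s^{-1/4}$ and $\mathcal K_\varepsilon=-\varepsilon^2L+\varepsilon^{-2}V$, so that $L_s=sf(o)-\sqrt s\,\mathcal K_\varepsilon$. The energy of $u$ is
$$\operatorname{Re}\langle\mathcal K_\varepsilon u,\bar u\rangle=\int(\varepsilon^2|\nabla u|^2+\varepsilon^{-2}V|u|^2)\,d\mu.$$
Unit vectors of bounded energy have vanishing mass away from $o$ as $\varepsilon\to0$. Cut them off near $o$ and rescale by $y=x/\varepsilon$. They then have bounded gradients and second moments, and so are precompact in $L^2(\mathbb R^d)$. Along convergent subsequences, inner products converge and the energy is lower semicontinuous.

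Remove from $\{\operatorname{Re}z\le E\}$ small disjoint open discs centred at the levels below $E$. We claim that $(\mathcal K_\varepsilon-z)^{-1}$ is uniformly bounded on the remaining set for small $\varepsilon$.

Otherwise there are sequences $\varepsilon\to0$, $z_\varepsilon$ and unit vectors $u_\varepsilon$ with $(\mathcal K_\varepsilon-z_\varepsilon)u_\varepsilon\to0$. Their energies are bounded, so a subsequence has a nonzero rescaled limit $u$. Testing against a compactly supported smooth function not orthogonal to $u$ shows that $z_\varepsilon$ converges to some $z$. Testing against all such functions gives $\mathcal K_0u=zu$. This is impossible, and the claim follows.

Fix a disc, with centre $E_\alpha$ and Riesz projection $P$. In the variable $y$,
$$\mathcal K_\varepsilon\sim\mathcal K_0+\varepsilon\mathcal K_1+\cdots,\qquad \mathcal K_1=V_3-b(0)\cdot\nabla.$$
Each term preserves the polynomial multiples of $h_0$. Since $E_\alpha$ is simple, the eigenvalue equation can be solved order by order in this space, starting from $h_\alpha$. Truncating and cutting off gives, for any $k$, a vector $e$ and a number $z_\varepsilon\to E_\alpha$ with $(\mathcal K_\varepsilon-z_\varepsilon)e=O(\varepsilon^k)$. Integrating the resolvent around the disc gives
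$$Pe=e+O(\varepsilon^k).\tag{S1}$$
Thus $P\ne0$.

If $P$ had rank at least two along a sequence, its range would contain an orthonormal pair spanning an invariant subspace. The contour integral bounds $\|\mathcal K_\varepsilon P\|$, so this pair has bounded energy. Its limit would span a two-dimensional $\mathcal K_0$-invariant space with spectrum in the closed disc. This contradicts simplicity, so $P$ has rank one.

The eigenvalue is real because both the operator and the disc are invariant under complex conjugation. Equation (S1) gives convergence in $L^2$, and interior elliptic regularity gives convergence of derivatives. Applying the same argument to $L^\dagger$ proves (a).

If (b) failed along a sequence, the limit would have energy at most $E$ and be orthogonal to all $h_\alpha$ with $E_\alpha<E$. This is impossible.

For (c), note that $\mathcal K_1$ changes parity. There is therefore a matrix $R$ in the Hermite basis, with zero diagonal, such that $[\mathcal K_0,R]=-\mathcal K_1$. The expansion of $\varphi_\alpha$ begins with $(1+\varepsilon R)h_\alpha$. By (S1) with $k\ge4$, the entries of $\varepsilon^{-2}V$ in the eigenfunctions are those of
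$$Q+\varepsilon(V_3+[Q,R])+O(\varepsilon^2).$$
The entry of $Q$ from $\alpha$ to $\alpha+2e_j$ is nonzero.

For $\alpha+3e_j$, write $y_j=(a_++a_-)/\sqrt{2\omega_j}$ with $[a_-,a_+]=1$. The part of $V_3$ raising the index by $3e_j$ is $\kappa a_+^3$, and $\kappa\ne0$ by (R1). The parts of $R$ raising it by $3e_j$ and by $e_j$ are, respectively,
$$-\frac{\kappa}{6\omega_j}a_+^3,\qquad -\frac{3\kappa}{2\omega_j}a_+^2a_-+\text{terms commuting with }a_+.$$
The diagonal part of $Q$ is $\mathcal K_0/2$, and the part raising the index by $2e_j$ is $\omega_ja_+^2/2$. No other products contribute. The required part of $V_3+[Q,R]$ is therefore
$$(1-\tfrac12+\tfrac32)\kappa a_+^3=2\kappa a_+^3\ne0.$$
Applying this to $L^\dagger$ gives the downward steps. ∎

**Proof of Corollary 1.** Choose $E$ between $E_0$ and the next level. Let $P(r)$ be the principal Riesz projection of $L_r$. Its kernel is invariant, so Proposition 2(b) gives, for fixed $t>0$ and some $\delta>0$,
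$$e^{t(L-rV)}=e^{-t\{E_0+o(1)\}\sqrt r}\{P(r)+O(e^{-\delta\sqrt r})\}.$$
For fixed $c_1,\dots,c_k>0$, the number $\langle1,P(ac_1)\cdots P(ac_k)1\rangle$ is bounded. It is also at least a constant multiple of $a^{-d/4}$, because the principal eigenfunctions are positive and their rescalings converge to Gaussians.

This proves (5) for step functions that are positive on an interval and zero elsewhere. Since $e^{tL}$ is a contraction, the upper bound also holds when some steps are zero. Finally, $\mathbb E\exp(-a\int\sigma V(X_t)dt)$ decreases as $\sigma$ increases. Approximating $\sigma$ from above and below by step functions proves the result. ∎

## S3 Reporting noise and delay

**Proof of Theorem 1.** For $0\le a_k\le1$,
$$\mathbb E\prod_k(1-a_k)^{B_k}=\mathbb E\exp\Big(-\sum_ka_k\xi_kI_k\Big).$$
Thus $(\xi_kI_k)$ and $(\xi'_kI'_k)$ have the same law.

The totals lie in $[\min f,\max f]$. Hence $\Psi_0(z)=\mathbb EI_0^z$ is entire, of exponential type, and positive on the real axis. For imaginary $z$, put $m(z)=\mathbb E[\xi^z;\xi>0]$. Then $m\Psi_0=m'\Psi'_0$, and $m,m'$ are nonzero near $0$. We first show that the meromorphic function $r=\Psi'_0/\Psi_0$ equals $c^z$.

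*Gamma factors.* For shape $p$, the function $m$ is a constant multiple of an exponential times $\Gamma(p+z)$. For a constant factor it is an exponential, and we put $p=\infty$. If the shapes differed, $r=m/m'$ would have a zero or pole at $-\min(p,p')$. Since $r$ is finite and positive on the real axis, the shapes agree and $r=c^z$.

*Arbitrary factors.* Put $\Psi(z)=\mathbb E\prod_{|k|\le n}I_k^{z_k}$. Cancelling the factors $m,m'$ near zero and continuing analytically gives
$$\Psi'(z)=\Psi(z)\prod_kr(z_k).\tag{S2}$$
This identity holds in both cases of (N).

Suppose $\tau,\tau'\ge1$ and $r(z_*)=0$. Take $n>\tau'+1$. By (S2), $\Psi'$ vanishes when $z_0=z_*$ and the other arguments are near zero, and hence for all values of those arguments. Polynomial approximation gives
$$\mathbb E\Big[(I'_0)^{z_*}\exp\Big(a\sum_{0<|k|\le n}I'_k\Big)\Big]=0\qquad\text{for all }a.\tag{S3}$$

On the support of $w'$, the tilt in (S3) is $a\sigma$ with $\sigma=1-w'$. This is positive almost everywhere because $\tau'\ge1$. By Corollary 1, $\int\sigma V'(X'_t)dt$ has essential infimum zero. It therefore tends to zero in probability under the normalised tilt as $a\to\infty$. Since $V'$ is bounded, so does $\int w'V'(X'_t)dt$.

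The tilted expectation of $(I'_0)^{z_*}$ thus tends to $f'(o')^{z_*}\ne0$, contradicting (S3). By symmetry, $r$ also has no poles. Hadamard's factorisation theorem gives $r=c^z$ with $c>0$.

In both cases, (S2) gives $(I'_k)\overset d=(cI_k)$. The zeros of $\Psi_0$ are isolated, so $m=c^zm'$ on the imaginary axis, and $\xi\overset d=c\xi'$.

*The delay.* Replace $f$ by $cf$, so that the totals have the same law. By (4) and (5), $f(o)=f'(o')$ and
$$E_0\int\sqrt\sigma\,dt=E'_0\int\sqrt{\sigma'}\,dt$$
for every finitely supported nonnegative sequence. A block of $n$ ones makes each integral $n+O(1)$, so $E_0=E'_0$.

Fix $n>\max(\tau,\tau')$. Take $s_k=1+x$ for $-n\le k<0$, $s_k=1$ for $0\le k<n$, and zero otherwise. Then $\sigma(t)$ is proportional to $1+x$ for $t<-\tau$ and independent of $x$ for $t>0$. Between these times it equals $1+xG(-t)$ almost everywhere.

Let $\vartheta$ be the image under $G$ of Lebesgue measure on $(0,\tau)$. It is a finite measure on $(0,1)$. For some constants $c_0,c_1$, we obtain
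$$\int\sqrt{1+xu}\;d(\vartheta-\vartheta'-c_0\delta_0-c_1\delta_1)(u)=0.$$
Expanding at $x=0$ shows that all moments of this signed measure vanish. Thus $\vartheta=\vartheta'$. Since $\vartheta\{(0,u)\}$ is the $u$-quantile of $G$, we conclude that $G=G'$. ∎

## S4 Passage through a steep ramp

After multiplying $u$ by a scalar function of time, (6) becomes
$$\partial_tu=-\mathcal H_tu+(A-sV)u,\qquad \mathcal H_t=-S+\sigma(t)V,\qquad\sigma=aG.$$
The transposed propagator solves an equation of the same form, with $-A$ in place of $A$ and with the coefficient $\sigma$ traversed from $N$ down to $0$. The two estimates below apply in either direction. A dot denotes differentiation in the direction of evolution.

By (R2) and monotonicity, $G=t^\gamma e^{\eta}$ on all of $(0,N]$, with $\eta$ of bounded variation. In this section, define $\varepsilon$ by $a\varepsilon^{2\gamma+4}=1$. Then $\sigma\ge\varepsilon^{-4}/C$ for $t\ge\varepsilon^2/2$.

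Let $\rho$ be the distance from $o$. Condition (P) gives $V\asymp\rho^2$ and $|\nabla V|\le C\rho$. Constants do not depend on $s$, provided that $a$ is sufficiently large for the given $s$.

### S4.1 A weighted estimate

For $\phi=\theta(t)\rho/\varepsilon$ with $|\theta|\le1$, integration by parts bounds the rate of increase of $\|e^\phi u\|^2$ by
$$\int(C\varepsilon^{-2}+2\dot\theta\rho/\varepsilon-2\sigma V)\,e^{2\phi}|u|^2d\mu.$$
Let $\theta$ change linearly from $-1$ to $1$ while $t$ crosses $[\varepsilon^2/2,\varepsilon^2]$, and be constant elsewhere. The bracket is then at most $C\varepsilon^{-2}$. For $\ell\ge1$, evolution across $[0,\ell\varepsilon^2]$ therefore satisfies
$$\|e^{\rho/\varepsilon}u_{\rm final}\|\le C_\ell\,\|e^{-\rho/\varepsilon}u_{\rm initial}\|.\tag{S4}$$

### S4.2 A bound on the energy quotient

Put $\mathcal N=\langle\mathcal H_tu,\bar u\rangle/\|u\|^2$ and $\nu=\mathcal N/\sqrt\sigma$. The rate of change of $\log\|u\|$ is $-\mathcal N+O(s)$.

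**Lemma S2.** *There is a constant $C_1$ with the following property. Let $\nu_0\ge1$ and $\ell\ge C_1\nu_0$. If $\nu\le\nu_0$ at some time in $[\ell\varepsilon^2,N]$, then $\nu\le C_1\nu_0$ during the rest of the evolution through that interval.*

*Proof.* It suffices to treat smooth $\eta$. In general, approximate $\eta$ boundedly almost everywhere, keeping its end values and not increasing its variation. The solutions then converge in $H^1$.

At a given time, normalise $\|u\|=1$. Put $Y=\|(\mathcal H_t-\mathcal N)u\|$ and $\mathcal P=\sigma\int V|u|^2d\mu$. Differentiation and the Cauchy–Schwarz inequality give
$$\dot{\mathcal N}\le-Y^2+\|(A-sV)u\|^2+(\dot\sigma/\sigma)\mathcal P.\tag{S5}$$
On the interval considered, $\sigma$ is large. Hence the middle term is at most $C\mathcal N$, and the compactness argument in S2 gives $\mathcal N\ge\sqrt\sigma/C\ge1$.

We next show that $\mathcal P$ is close to $\mathcal N/2$ unless $Y$ is large. Pairing $\mathcal H_tu$ with $\sigma V\bar u$ and using $|\nabla V|^2\le CV$ gives
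$$\sigma\|\rho\nabla u\|^2+\sigma^2\|\rho^2u\|^2\le C(\|\mathcal H_tu\|^2+\sigma)\le C(Y+\mathcal N)^2.\tag{S6}$$
Let $\zeta$ be a vector field supported near $o$ and equal to $\sum_jx_j\partial_j$ close to $o$. The operator $\Xi=\zeta+\frac12\operatorname{div}_\mu\zeta$ is antisymmetric. We have $\nabla\zeta=\mathrm{Id}+O(\rho)$ and $\zeta V=2V+O(\rho^3)$. Integration by parts therefore gives
$$\operatorname{Re}\langle(\mathcal H_t-\mathcal N)u,\Xi\bar u\rangle=\mathcal N-2\mathcal P+O\Big(\int\{\rho|\nabla u|^2+\sigma\rho^3|u|^2+|u||\nabla u|\}\,d\mu\Big).$$
Bounding the left side and the remainder by (S6), we obtain
$$|\mathcal N-2\mathcal P|\le C\sigma^{-1/2}(Y+\mathcal N)(Y+\sqrt{\mathcal N}).\tag{S7}$$

By (S5),
$$\frac{\dot\nu}{\nu}\le-\frac{Y^2}{\mathcal N}+C+|\dot\eta|+\frac{\gamma}{2t}\frac{|\mathcal N-2\mathcal P|}{\mathcal N}.$$
Put $\delta=1/(t\sqrt\sigma)$, so that $\delta\le C/\ell$. When $\ell$ is large, (S7) and Young's inequality bound the last term by $Y^2/\mathcal N+C+C\delta^2\mathcal N$. Thus
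$$\dot\nu\le(C+|\dot\eta|)\nu+Ct^{-2}\sigma^{-1/2}\nu^2.$$
Over $[\ell\varepsilon^2,N]$, the first coefficient has integral at most a constant $C_2$, and the second has integral at most $C/\ell$. Integrating the resulting linear inequality for $1/\nu$ gives
$$e^{C_2}/\nu\ge1/\nu_0-Ce^{C_2}/\ell.$$
This proves the lemma for a suitable $C_1$. ∎

### S4.3 Proof of Proposition 3

(a) It suffices to argue along subsequences. The polynomial $y\mapsto(j^mv_a)(\varepsilon y)$ has norm at least a constant multiple of $\varepsilon^m$. Divide $v_a$ by this norm. The result is bounded by $C(1+\rho/\varepsilon)^{m+1}$. Along a subsequence, its rescaling converges locally to a nonzero polynomial $p$ of degree at most $m$.

Rescale time by $\varepsilon^2$. By S4.1 and interior parabolic estimates, the solutions have local subsequential limits. Every limit solves
$$\partial_tu=\Delta u-c_0t^\gamma Qu,\qquad u(0)=p,\qquad c_0=e^{\eta(0+)},$$
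with $e^{-|y|}u$ bounded in $L^2$ on bounded time intervals. The solution in this class is unique. By (S4), convergence holds in $L^2$ at each rescaled time $t\ge1$.

The limit is explicit:
$$u=p_t(y)\exp\Big(-\tfrac12\sum_j\kappa_j(t)y_j^2\Big),\qquad \dot\kappa_j=2c_0t^\gamma\omega_j^2-2\kappa_j^2,\quad\kappa_j(0)=0,$$
where $p_t$ is a nonzero polynomial of degree at most $m$. Comparison with constant coefficients gives $\kappa_j(t)\asymp t^{\gamma/2}$ for $t\ge1$. The quotient $\nu$ of the limit is therefore bounded, uniformly in $p$ and $t\ge1$.

The norms converge at rescaled times $\ell$ and $\ell+1$. Hence the integral of $\mathcal N$ between these times converges. For large $a$, there is thus a time in this interval at which $\nu\le\nu_0$, where $\nu_0$ depends on $m$ but not on $\ell$, $s$ or $v$.

Take $\ell=C_1\nu_0$. Lemma S2 gives $\nu(N)\le C_1\nu_0$. By Proposition 2(b), $v_a$ is not $E$-silent when $E>C_1\nu_0$ and $a$ is large.

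(b) Start the transposed evolution at time $N$ from a nonzero combination of the $\psi_\alpha$ with $E_\alpha<E$, and let $q$ be its value at time $0$. A function is $E$-silent exactly when it is orthogonal to every such $q$.

The $\psi_\alpha$ are asymptotically orthonormal, so initially $\nu\le\nu_0:=1+2|E|$. Lemma S2 with $\ell=C_1\nu_0$ gives $\mathcal N\le C_E\varepsilon^{-2}$ at time $\ell\varepsilon^2$. During the remaining evolution, $\sigma$ decreases. Inequality (S5), applied to smooth monotone approximations, then gives $\dot{\mathcal N}\le C(\mathcal N+s^2)$. The bound on $\mathcal N$ persists, and the norm falls by at most a constant factor. With (S4), this yields
$$\|e^{\rho/\varepsilon}q\|+\varepsilon\|\nabla q\|\le C_E\|q\|.\tag{S8}$$

Normalise $\|q\|=\varepsilon^{-d/2}$, and cut off and rescale the measure $q\mu$. By (S8), its density $\tilde q$ belongs to a fixed set on which $\|e^{|y|}\tilde q\|+\|\nabla\tilde q\|$ is bounded above and $\|\tilde q\|$ is bounded away from zero. This set is compact in $L^2(\mathbb R^d)$, and each moment is continuous on it. No member has all moments zero, because its Fourier transform is analytic.

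For every sufficiently large $\bar m$, the largest absolute moment of degree at most $\bar m$ is therefore bounded away from zero on this set. Taylor's formula and (S8) now give, uniformly in $q$,
$$|\langle q,v\rangle|\le C\varepsilon^{\bar m+1},\qquad\max_{|\beta|\le\bar m}|\langle q,v_\beta\rangle|\ge\varepsilon^{\bar m}/C.$$
The functional $q\mapsto\langle q,v\rangle$ thus factors through $(\langle q,v_\beta\rangle)_\beta$ with norm $O(\varepsilon)$. The Hahn–Banach theorem supplies coefficients $c_\beta(a)=O(\varepsilon)$ with the required property. ∎

## S5 The continuous-time law

We prove Theorem 2(a). By Theorem 1, we may assume that $G=G'$, that the totals have the same law, and that $f(o)=f'(o')$. Bold symbols denote pairs of functions or direct sums of operators. Jets of a pair are taken at $o$ and $o'$.

### S5.1 Spaces generated by pasts and futures

Put $n=\lceil\tau\rceil+1$ and fix $s\ge0$. Take a finitely supported sequence with $s_0=\dots=s_n=s$, and let $\sigma$ be its tilt in (4). For large $t$, call $\mathbf U_\sigma(0,t)\mathbf1$ a *future vector* and $\mathbf U_\sigma(-t,0)^\dagger\mathbf1$ a *past vector*. Let $\mathcal R_s$ and $\mathcal R_s^\dagger$ be their respective closed spans.

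Since $\sigma=s$ on $[0,1]$, future vectors are smooth. With the other entries fixed, each is an entire function of $s$ with values in $C^\infty$.

For positive times, $\sigma$ depends only on entries with $k\ge0$. For negative times, it depends only on entries with $k\le n$. Any past can therefore be joined to any future, and equality of the laws gives
$$\langle u,v\rangle=\langle u',v'\rangle\qquad\text{for }(u,u')\in\mathcal R_s^\dagger,\ (v,v')\in\mathcal R_s.\tag{S9}$$
Similarly, if $s_0=\dots=s_n=s$ and $s_N=\dots=s_{N+n}=r$, then
$$\mathbf U_\sigma(0,N)\mathcal R_r\subseteq\mathcal R_s,\qquad\mathbf U_\sigma(0,N)^\dagger\mathcal R_s^\dagger\subseteq\mathcal R_r^\dagger.\tag{S10}$$

In particular, $\mathcal R_s$ is invariant under $\mathbf T_s$. This operator is compact, so its resolvent set is connected, and its Riesz projections also preserve $\mathcal R_s$. Now take $N=n+2$, set all entries in (S10) equal to $s$, and differentiate with respect to $s_{n+1}$. This shows that $\mathcal R_s$ is invariant under
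$$\mathbf F_s=\int_0^{n+2}w(t-n-1)\,e^{t\mathbf L_s}\,\mathbf f\,e^{(n+2-t)\mathbf L_s}\,dt.\tag{S11}$$
The transposed statements hold for $\mathcal R_s^\dagger$.

### S5.2 Pairing the leading eigenfunctions

Fix $\alpha$ and let $s$ be large. A future vector is positive, so its Riesz projection at $e^{\lambda_0}$ has a nonzero multiple of $\varphi_0$ as first component. Leading eigenvalues are real. Hence each entry of $F_s$ between leading eigenfunctions is a positive multiple of the corresponding entry of $f$.

Every multi-index can be reached from $0$ by steps $\pm2e_j$ and $\pm3e_j$. Apply $\mathbf F_s$ and a Riesz projection at each step. By Proposition 2(c), we obtain $(\varphi_\alpha,v')\in\mathcal R_s$, with $v'$ in the Riesz space of $T'_s$ at $e^{\lambda_\alpha}$. We obtain $(\psi_\alpha,u')\in\mathcal R_s^\dagger$ in the same way.

By (S9), $\langle u',v'\rangle\ne0$. Thus $e^{\lambda_\alpha}$ is an eigenvalue of $T'_s$. Proposition 2(a) for the second model shows that $u',v'$ are eigenfunctions for the same real eigenvalue $\lambda_\alpha$. By symmetry, the leading spectra coincide. We write
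$$\mathbf p_\alpha=(\varphi_\alpha,v')\in\mathcal R_s,\qquad\mathbf L_s\mathbf p_\alpha=\lambda_\alpha\mathbf p_\alpha.$$
By Proposition 2(a), the jets of any fixed order are spanned, for all large $s$, by those of a fixed finite set of the $\varphi_\alpha$.

### S5.3 Two consequences of the ramp estimate

**Lemma S3.** *For each $m$ there is $\bar m\ge m$, independent of $s$, with the following property. Suppose the first components of the smooth elements of $\mathcal R_s$ attain all $\bar m$-jets. Then, for smooth $(v,v')\in\mathcal R_s$,*
$$j^{\bar m}v=0\quad\Longrightarrow\quad j^mv'=0.$$

*Proof.* Take $N=n+1$. Choose $E$ by Proposition 3(a) for the second model, and then $\bar m$ by Proposition 3(b) for the first.

Use entries $s+a$ for $0\le k<N$ and $s$ for $N\le k\le N+n$. Then $\sigma(N-t)=s+aG(t)$ for almost every $t\in[0,N]$. By (S10), the evolution (6) maps $\mathcal R_s$ into $\mathcal R_{s+a}$. For large $a$, apply (S9) to the paired left eigenfunctions at $s+a$. It shows that one component of an element of $\mathcal R_s$ is $E$-silent exactly when the other is.

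Choose smooth $(v_\beta,v'_\beta)\in\mathcal R_s$ with $j^{\bar m}v_\beta=x^\beta$. Proposition 3(b) makes $v-\sum c_\beta(a)v_\beta$ silent. Hence $v'-\sum c_\beta(a)v'_\beta$ is silent, and it converges to $v'$. Proposition 3(a) gives $j^mv'=0$. ∎

**Lemma S4.** *Let $\boldsymbol\Pi=\Pi\oplus\Pi'$ be a Riesz projection of $\mathbf T_s$ at a nonzero eigenvalue. The first components of $\boldsymbol\Pi\mathcal R_s$ fill the range of $\Pi$.*

*Proof.* Otherwise, some nonzero $u$ in the range of $\Pi^\dagger$ is orthogonal to all first components of $\mathcal R_s$. Use (S10) with $N=n+2$ and entries $s+a$ for $n<k\le N+n$. The tilt equals $s$ until $t_0=n+1-\tau$. It then equals $s+a\widetilde G(t-t_0)$, where $\widetilde G$ is the distribution function of $\tau-D$.

Apply this propagator to the vectors $\mathbf p_\alpha\in\mathcal R_{s+a}$. It follows that $e^{t_0L_s^\dagger}u$ is $E$-silent for the reversed process and $\widetilde G$, for every $E$ and all large $a$. By Proposition 3(a), it is flat. Lemma S1(a) then gives $u=0$, a contradiction. ∎

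### S5.4 Invariance of the paired Taylor series

Let $\mathcal J_s^m$ be the span of the $m$-jets of the future vectors. For large $s$, its first components attain all $m$-jets. Indeed, approximate $\mathbf p_\alpha$ in $L^2$ by combinations of future vectors and apply $\mathbf T_s$. This gives an approximation in $C^\infty$.

Call $s$ *good* if, for every $m$, the first components attain all $m$-jets and $\dim\mathcal J_s^m$ takes its largest value over $s\ge0$. Minors formed from jets of future vectors are entire in $s$. Thus all but countably many $s$ are good.

Let $\mathcal C_s$ be the space of smooth pairs whose $m$-jet belongs to $\mathcal J_s^m$ for every $m$. For good $s$, Lemma S3 has two consequences:
$$\mathcal R_s\cap C^\infty\subseteq\mathcal C_s,\qquad (0,v')\in\mathcal C_s\ \Longrightarrow\ v'\text{ is flat}.\tag{S12}$$
For the first, subtract a combination of future vectors with the same $\bar m$-jet in the first component. For the second, apply the lemma to a combination with the same $\bar m$-jet as $(0,v')$.

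**Lemma S5.** *Let $\mathbf W_s$ be either $\mathbf L_s$ or $\mathbf f$. Suppose that, for each $\alpha$, $\mathbf W_s\mathbf p_\alpha\in\mathcal R_s$ for all large $s$ outside a countable set. Then $\mathbf W_s\mathcal C_s\subseteq\mathcal C_s$ for every good $s$.*

*Proof.* Fix $m$ and a future vector $\mathbf v(s)$. Take $\bar m$ from Lemma S3 with $m+2$ in place of $m$. For large good $s$, some combination $\mathbf p$ of a fixed finite set of the $\mathbf p_\alpha$ has the same $\bar m$-jet as $\mathbf v$ in the first component. By that lemma, $j^{m+2}\mathbf p=j^{m+2}\mathbf v$.

The hypothesis and (S12) now give
$$j^m\mathbf W_s\mathbf v(s)=j^m\mathbf W_s\mathbf p\in\mathcal J_s^m$$
for uncountably many $s$.

Let $k$ be the largest dimension of $\mathcal J_s^m$. Every minor of order $k+1$ formed from $j^m\mathbf W_s\mathbf v(s)$ and the jets of $k$ future vectors is entire and has uncountably many zeros. It therefore vanishes identically. Hence $j^m\mathbf W_s\mathbf v(s)\in\mathcal J_s^m$ at every good $s$. Since $j^m\mathbf W_s\mathbf u$ depends only on $j^{m+2}\mathbf u$, the conclusion extends to every $\mathbf u\in\mathcal C_s$. ∎

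### S5.5 Invariance under the semigroup

Let $s$ be good. By S5.2 and Lemma S5, $\mathbf L_s\mathcal C_s\subseteq\mathcal C_s$. We claim that, for every $\boldsymbol\Pi$ as in Lemma S4,
$$\mathcal R_s\cap\operatorname{ran}\boldsymbol\Pi=\mathcal C_s\cap\operatorname{ran}\boldsymbol\Pi.\tag{S13}$$
The inclusion from left to right follows from (S12). Given an element on the right, Lemma S4 provides an element on the left with the same first component. The second component of their difference is flat by (S12), and is zero by Lemma S1(a).

The finite-dimensional space in (S13) is thus invariant under $\mathbf L_s$. On this space each $\mathbf P_\lambda$ is a polynomial in $\mathbf L_s$, so $\mathbf P_\lambda\mathcal R_s\subseteq\mathcal R_s$. By Lemma S1(b), $\mathcal R_s$ is the closed span of these spaces. It is therefore invariant under $e^{t\mathbf L_s}$ for every $t\ge0$, and
$$\mathbf v\in\mathcal R_s\quad\Longleftrightarrow\quad\mathbf P_\lambda\mathbf v\in\mathcal R_s\ \text{ for all }\lambda.\tag{S14}$$

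### S5.6 Invariance under the rate

It remains to remove the averaging in (S11). Put
$$\widehat w(z)=\int w(t-n-1)e^{tz}dt=e^{(n+1)z}\,\frac{e^z-1}{z}\,\mathbb Ee^{-zD}.$$
Let $s$ be good and let $\mathbf p\in\mathcal R_s$ be an eigenvector with eigenvalue $\lambda$. Then
$$\mathbf F_s\mathbf p=e^{(n+2)\lambda}\,\widehat w(\mathbf L_s-\lambda)\,\mathbf f\mathbf p.\tag{S15}$$
If $\widehat w(z-\lambda)\ne0$, the operator $\widehat w(\mathbf L_s-\lambda)$ is invertible on $\operatorname{ran}\mathbf P_z$, and its inverse there is a polynomial in $\mathbf L_s$. Hence
$$\mathbf P_z\mathbf f\mathbf p\in\mathcal R_s\qquad\text{whenever }\widehat w(z-\lambda)\ne0.\tag{S16}$$

*Leading eigenvectors.* The zeros of $\widehat w$ are countable and non-real. Fix one of them, $\zeta$. On a half-line of large $s$, the simple eigenvalue $\lambda_\alpha(s)$ is analytic. By the analytic Fredholm theorem, $\lambda_\alpha(s)+\zeta$ is an eigenvalue of $\mathbf L_s$ either throughout this half-line or only on a discrete subset. The first case is impossible, because leading eigenvalues are real.

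Thus, for large $s$ outside a countable set, (S16) applies to $\mathbf p_\alpha$ at every eigenvalue $z$. By (S14), $\mathbf f\mathbf p_\alpha\in\mathcal R_s$. Lemma S5 gives $\mathbf f\mathcal C_s\subseteq\mathcal C_s$ for every good $s$.

*General eigenvectors.* Fix a good $s$ and an eigenvalue $\lambda$. We first show that only finitely many eigenvalues $z$ satisfy $\widehat w(z-\lambda)=0$. Write $z-\lambda=-x+iy$. As $z$ tends to infinity in the spectrum, $x\to\infty$ and $y=O(\sqrt x)$.

By (R2), $\mathbb Ee^{-x(\tau-D)}\ge x^{-\gamma}/C$ for some $\gamma$. The logarithm of this transform is convex and vanishes at zero. Hence the mean of $\tau-D$ under the law tilted by $e^{-x(\tau-D)}$ is $O(x^{-1}\log x)$. The tilted mean of $e^{iy(\tau-D)}$ therefore tends to one, so $\widehat w(-x+iy)\ne0$ for large $x$.

Let $\mathbf e$ be the sum of $\mathbf P_z\mathbf f\mathbf p$ over the finitely many exceptional $z$. By (S14) and (S16), the smooth pair $\mathbf f\mathbf p-\mathbf e$ lies in $\mathcal R_s$, and hence in $\mathcal C_s$. Also $\mathbf f\mathbf p\in\mathcal C_s$, so $\mathbf e\in\mathcal C_s$. Each summand of $\mathbf e$ is a polynomial in $\mathbf L_s$ applied to $\mathbf e$. It therefore belongs to $\mathcal C_s$, and by (S13) to $\mathcal R_s$. Thus $\mathbf f\mathbf p\in\mathcal R_s$.

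For a generalised eigenvector in $\mathcal R_s$, use induction on the length of its Jordan chain. Equation (S15) then holds modulo $\mathcal R_s$, and the same argument applies. Such vectors span a dense subspace, so $\mathbf f\mathcal R_s\subseteq\mathcal R_s$.

### S5.7 Completing the proof

Fix one good $s$. The closed space $\mathcal R_s$ is invariant under $e^{t\mathbf L_s}$ and the bounded operator $\mathbf f$. The Dyson series shows that it is invariant under $\mathbf U_\sigma(0,t_1)$ for every bounded $\sigma$, including those not of the form (4).

Let $\sigma$ be supported in $[0,t_1]$. Take a past vector $\mathbf u$ and a future vector $\mathbf v$. Apply (S9) to $\mathbf u$ and $e^{t\mathbf L}\mathbf U_\sigma(0,t_1)e^{t\mathbf L}\mathbf v$, and let $t\to\infty$. This gives
$$\langle u,1\rangle\langle1,v\rangle Z[\sigma]=\langle u',1\rangle\langle1,v'\rangle Z'[\sigma].$$
The coefficients are positive, and taking $\sigma=0$ shows that they are equal. Thus $Z=Z'$. These Laplace functionals determine the laws of the bounded continuous processes $f(X)$ and $f'(X')$, which proves Theorem 2(a). ∎

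## S6 The state space and generic rates

**Proof of Theorem 2(b).** Again rescale so that $c=1$. The quadratic covariation of $f(X)$ and $u_k(X)$ is $2\int u_{k+1}(X_t)dt$. By induction, the path of each $u_k(X)$ is obtained from that of $f(X)$ by the same rule in both models.

Put $J=(u_k)_{k\ge1}$. Part (a) shows that $J(X)$ and $J'(X')$ have the same law. By (R3) and compactness, $J$ and $J'$ are topological embeddings into $\mathbb R^{\mathbb N}$. Their images are the supports of a common marginal law, and so coincide. Hence $\Phi=(J')^{-1}\circ J$ is a homeomorphism with $\Phi(X)\overset d=X'$ and $f'\circ\Phi=f$. Invariance of domain gives $d=d'$ and shows that $\Phi$ preserves the interiors.

Composition with $\Phi$ intertwines the two $L^2$ semigroups. If $v$ is smooth with compact support in the interior of $\mathcal M'$, then $v\circ\Phi$ lies in the domain of every power of $L$. It is therefore smooth, and $L(v\circ\Phi)=(L'v)\circ\Phi$. The same argument applies to $\Phi^{-1}$. ∎

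**Proof of Proposition 1.** Condition (P) is open and dense in the stated set. Under (P), the ordered $\omega_j$ depend continuously on $f$, and local quadratic perturbations move them independently. Avoiding any given integer relation is thus an open dense condition. When the $\omega_j$ are distinct, local cubic perturbations show the same for the cubic coefficients. Hence (R1) is residual.

For (R3), we use transversality, as in the derivative embedding of Takens (1981). Suppose first that there is no boundary. We have $u_2=|\nabla f|^2$ and, for $k\ge3$,
$$u_k=2\nabla^{k-1}f(\nabla f,\dots,\nabla f)+\text{terms in lower derivatives}.$$
As a function of the $2d$-jet of $f$, the map $(u_1,\dots,u_{2d+1})$ is therefore a submersion wherever $\nabla f\ne0$.

Consider pairs of jets at distinct points, not both critical, at which this map takes equal values. They form a submanifold of codimension $2d+1$. By the multijet transversality theorem (Golubitsky and Guillemin, 1973, Theorem II.4.13), for a residual set of $f$, the map from pairs of distinct points to their jets is transverse to this submanifold. Its domain has dimension $2d$, so it misses the submanifold. Pairs of critical points are separated by $f$ itself when $f$ is Morse with distinct critical values, which is also generic.

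If there is a boundary, extend the metric and $f$ to a closed manifold containing $\mathcal M$. This proves density of (R3). For each $k$, separation of all pairs at distance at least $1/k$ is an open condition by compactness. Hence (R3) is again residual. ∎
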